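# A Tight Worst-Case Trade-off Between Computation and Conservativeness for Stochastic Reach-Avoid Sets of Linear Systems with Symmetric Noise and Oracle-Given Polytopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalable underapproximations of stochastic reach-avoid level-sets are conservative. We determine how conservative they must be in the worst case, for discrete-time linear systems with symmetric i.i.d. disturbances and polytopic constraints given by separation oracles. An underapproximation has conservativeness $\kappa$ if it contains every state that would succeed with high probability under a disturbance $\kappa$ times larger. For a fixed horizon $N$, a fixed $\kappa\ge2$, and input size $d$, the cost of achieving this is $d^{\Theta(1+N/\kappa)}$.

The upper bound loses a constant factor in the failure probability. It is deterministic for finitely supported disturbances. For sampled disturbances it is randomized and has an exponentially small constraint tolerance. The lower bound holds for impulsive and for signed lognormal disturbances. It is unconditional for oracle calls, and it holds for running time under the exponential time hypothesis when the oracles are explicit polynomial-time programs. In this model, conservativeness of order $N$ is therefore both achievable and unavoidable in polynomial time. For Gaussian disturbances we prove a weaker lower bound: achieving conservativeness $1+\varepsilon$ at all horizons forces an exponent of order $1/\varepsilon$.

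## I. Introduction

A stochastic reach-avoid level-set contains the states from which feedback can, with a prescribed probability, keep a system safe and bring it to a target. Dynamic programming characterizes these sets [2], but its grid-based implementation is limited to small systems.

Gleason, Vinod, and Oishi [1] proposed exchanging exactness for speed. They confine the disturbance to a set of sufficient probability and compute a robust reach-avoid set by Lagrangian methods [3], [4]. They suggest support functions as a way around vertex-facet enumeration, and they leave two directions open: reducing conservativeness, and computing disturbance sets for non-Gaussian laws. Later methods use several disturbance sets [5], open-loop policies [6], constrained zonotopes [7], or layered controllers [8]. This work raises the question of whether substantial conservativeness is a defect of particular methods or a cost that every scalable method must pay.

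The hardness results known to us do not answer this question. They concern exact set operations [9], or exact and high-accuracy solutions of stochastic programs [10], [11]. Shapiro and Nemirovski [12] argue that multistage problems are intractable, because sampled scenario trees grow exponentially with the number of stages. None of these results excludes a fast algorithm that overestimates the disturbance by a modest factor.

Following [13], we measure conservativeness by such an amplification factor $\kappa$. For linear systems with symmetric disturbances and oracle-given polytopes, our contributions are:

- a) An underapproximation with conservativeness $\kappa\ge2$ and cost $d^{O(1+N/\kappa)}$. It loses a constant factor in the failure probability, and needs an exponentially small tolerance when the disturbance is sampled.
- b) A matching lower bound for two non-Gaussian disturbance families. An algorithm of cost $O(d^a)$, $a\ge1$, has $\kappa=\Omega(N/a)$. This is unconditional for oracle calls, and conditional on the exponential time hypothesis for explicitly programmed sets.
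- c) For Gaussian disturbances, in the same models, the bound $a=\Omega(N)$ whenever $\kappa\le1+1/(8N)$.

In the worst case, then, accepting a factor $\kappa$ does no more than divide the effective horizon by about $\kappa$. At the polynomial-time end of the trade-off, our algorithm produces a robust certificate of the kind introduced in [1], with time-varying disturbance sets. Certificates of that kind thus attain the best possible order of conservativeness.

The algorithm superposes responses to different parts of the disturbance sequence, an idea used for robust control in [14]. The lower bound uses the sum-check protocol [15], superimposed codes [16], list decoding [17], and an algebraic query argument [18]. The added difficulty is that a weaker disturbance lets the controller neutralize the randomness at most time steps. We overcome this by running the protocol on all $k$-element sets of time steps at once, with one convex constraint family that forces some run to be enforced.

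Section II formulates the problem. Section III gives the algorithm, and Section IV proves a general lower bound. Section V applies that bound to three disturbance families, and Section VI concludes.

## II. Problem Statement

We write $y_+=\max\{y,0\}$ and $\bar u=(u_0,\dots,u_{N-1})$, and similarly for other sequences. The Pontryagin difference is denoted by $\ominus$, and $\mathbb F_q$ is the field of prime order $q$.

### A. System formulation

Consider
$$x_{t+1}=Ax_t+Bu_t+\sigma w_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathcal U. \tag{1}$$
The disturbances are i.i.d. and *symmetric*: $w_t$ and $-w_t$ have the same law. The system of interest has amplitude $\sigma=1$. The input set $\mathcal U$, safe set $\mathcal K$, and target set $\mathcal T$ are bounded rational polytopes.

Let $\mathcal C$ be the set of triples $(x_0,\bar u,\bar v)$, with $\bar u\in\mathcal U^N$, for which the solution of $x_{t+1}=Ax_t+Bu_t+v_t$ satisfies $x_0,\dots,x_{N-1}\in\mathcal K$ and $x_N\in\mathcal T$. The set $\mathcal C$ is convex.

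### B. Robust and stochastic reach-avoid sets

A policy consists of Borel maps $u_t=\pi_t(w_0,\dots,w_{t-1})\in\mathcal U$. Define
$$V_\sigma(x_0)=\sup_\pi\mathbb P\{(x_0,\bar u,\sigma\bar w)\in\mathcal C\},\qquad \mathcal L_\sigma(\beta)=\{x_0:V_\sigma(x_0)\ge\beta\}.$$
We write $V^r_\sigma$ for the value when $\mathcal K$ and $\mathcal T$ are enlarged by $r$ in the maximum norm.

The robust reach-avoid set $\mathcal D_N(\mathcal E)$ is given by $\mathcal D_0=\mathcal T$ and
$$\mathcal D_{t+1}=\{x\in\mathcal K:(Ax+B\mathcal U)\cap(\mathcal D_t\ominus\mathcal E)\neq\emptyset\}.$$
By [1], it lies in $\mathcal L_1(\beta)$ when $\mathbb P\{w_t\in\mathcal E\}\ge\beta^{1/N}$.

**Lemma 1.**

(a) *Suppose a policy succeeds with conditional probability greater than $1/2$ after a history $w_0,\dots,w_{t-1}$. Then $\mathcal C$ contains a trajectory with the same $x_0,u_0,\dots,u_t$, the same disturbances before time $t$, and zero disturbance from time $t$ onward.*

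(b) *If $V_\sigma(x_0)>1/2$ and $0<\sigma'\le\sigma$, then $V_{\sigma'}(x_0)\ge V_\sigma(x_0)$.*

*Proof.* By symmetry, some continuation $(w_t,\dots,w_{N-1})$ and its negative both succeed. Averaging their trajectories proves (a).

For (b), part (a) with $t=0$ gives $(x_0,\bar u^\circ,0)\in\mathcal C$. Put $\lambda=\sigma'/\sigma$. The policy $\lambda\pi+(1-\lambda)\bar u^\circ$ succeeds at amplitude $\sigma'$ whenever $\pi$ succeeds at amplitude $\sigma$. ∎

### C. Computation and conservativeness

An instance specifies rational $A,B,x_0$, the horizon in unary, and a unary bound on the encoding length of each inequality defining $\mathcal K,\mathcal T,\mathcal U$. The disturbance is given by a list of rational atoms and probabilities, or by a sampler that returns independent draws to any requested range and precision. Let $d$ be the total input length.

Each polytope is accessed through a *separation oracle*, which confirms membership of a rational point or returns a violated defining inequality. Such access is polynomially equivalent to evaluating the support function with a maximizer. It also permits exact linear programming in oracle-polynomial time [19, Ch. 6].

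In the *program model*, the algorithm additionally receives programs for the oracles. Their length counts toward $d$, and their running time is bounded by a fixed polynomial of sufficiently high absolute degree.

**Definition 1.** Fix $0<\beta\le\alpha<1$ with $\alpha>1/2$. An algorithm has *conservativeness* $\kappa\ge1$ if it

- accepts whenever $V_\kappa(x_0)\ge\alpha$, and
- rejects whenever $V_1^r(x_0)<\beta$, where $r=2^{-d}$.

A randomized algorithm must give the required answer with probability at least $2/3$.

Up to the tolerance $r$, the accepted states underapproximate $\mathcal L_1(\beta)$. By Lemma 1(b), the two requirements never conflict, and they weaken as $\kappa$ grows.

### D. Problem statements

**Problem 1.** Construct an underapproximation with prescribed conservativeness $\kappa$ for an arbitrary symmetric disturbance.

**Problem 2.** Determine the least exponent $a$ for which conservativeness $\kappa$ at horizon $N$ is achievable at cost $O(d^a)$.

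**Problem 2a.** Bound this exponent from below when the disturbance is Gaussian.

## III. Blockwise Underapproximation of Stochastic Reach-Avoid Level-Sets

To solve Problem 1, we divide the horizon into blocks and plan for each block as if the others were free of disturbance. Choosing which scenarios to abandon is a nonconvex decision, so we relax it by letting a plan attenuate the disturbance. Until Corollary 1, the disturbance has finite support $\mathcal W$.

### A. Relaxed plans

Fix $1\le J\le N$. Partition $\{0,\dots,N-1\}$ into $J$ intervals, each of length at most $\lceil N/J\rceil$. For an interval $I=\{b,\dots,e\}$, write $w_I=(w_b,\dots,w_e)$.

A *plan for $I$ at $x_0$* consists of functions $u_0,\dots,u_{N-1}$ and $\theta_{b-1},\dots,\theta_e$ of $w_I$ with three properties.

1. The input $u_t$ depends only on those $w_s$ with $s<t$. The scalar $\theta_t$ depends only on those with $s\le t$, and is even in $w_t$. In particular, $\theta_{b-1}$ is constant.
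2. We have $1\ge\theta_{b-1}\ge\dots\ge\theta_e\ge0$ and $\theta_{b-1}\ge3/4$.
3. For every $w_I$, the triple $(x_0,\bar u,\bar v)$ lies in $\mathcal C$, where $v_t=2J\theta_tw_t$ for $t\in I$ and $v_t=0$ otherwise.

The *loss* of the plan is $\theta_{b-1}-\mathbb E\theta_e$.

**Proposition 1.** *If $V_{2J}(x_0)\ge1-\varepsilon$ with $\varepsilon\le1/16$, then the $J$ intervals have plans with total loss at most $4\varepsilon$.*

*Proof.* Fix an optimal policy at amplitude $2J$. Let $Y_t$ be its conditional failure probability given $w_0,\dots,w_{t-1}$. This is a nonnegative martingale with $Y_0\le\varepsilon$. Set $\chi_{-1}=1$ and
$$\chi_t=\chi_{t-1}\,\mathbf 1\Big\{\max_{\pm}Y_{t+1}(w_0,\dots,w_{t-1},\pm w_t)<\tfrac12\Big\}.$$
Then $\chi_t$ is nonincreasing in $t$ and even in $w_t$. The events $\{\chi_{t-1}=1,\ Y_{t+1}\ge1/2\}$ are disjoint. Symmetry and Doob's inequality therefore give
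$$\mathbb P\{\chi_{N-1}=0\}\le2\sum_t\mathbb P\{\chi_{t-1}=1,\ Y_{t+1}\ge\tfrac12\}\le2\,\mathbb P\{\max_tY_t\ge\tfrac12\}\le4\varepsilon. \tag{2}$$

Modify the policy at the first time $t$ with $\chi_t=0$. At that time $Y_t<1/2$, so from $u_{t+1}$ onward we can follow the trajectory supplied by Lemma 1(a). If there is no such time, then $Y_N<1/2$ and the original trajectory succeeds. The modified inputs $\bar u'$ are causal, and for every $\bar w$,
$$\big(x_0,\ \bar u',\ (2J\chi_tw_t)_t\big)\in\mathcal C. \tag{3}$$

Take the conditional expectation of (3) given $w_I$. It lies in $\mathcal C$ by convexity. For $t\notin I$, evenness gives $\mathbb E[\chi_tw_t\mid w_I]=0$. We thus obtain a plan with $\theta_t=\mathbb E[\chi_t\mid w_I]$. Property 1 follows from independence, and $\theta_{b-1}\ge1-4\varepsilon\ge3/4$ follows from (2).

The loss of this plan is $\mathbb E\chi_{b-1}-\mathbb E\chi_e$. These losses telescope to at most $4\varepsilon$. ∎

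**Proposition 2.** *If the $J$ intervals have plans at $x_0$ with total loss $\Delta$, then $V_1(x_0)\ge1-4\Delta$.*

*Proof.* Fix an interval $I$ and its plan. Given $w_I$, generate virtual disturbances $\tilde w_t=\pm w_t$ with conditionally independent signs, in increasing order of $t$, as follows. Put
$$\hat\theta_t=\mathbb E[\theta_t(\tilde w_b,\dots,\tilde w_{t-1},w_t)\mid w_I],\qquad \lambda_t=\frac1{\max\{1,2\hat\theta_t\}},$$
and choose the positive sign with probability $(1+\lambda_t)/2$.

Inductively, $\lambda_t$ depends only on $w_b,\dots,w_t$, and it is even in $w_t$. By symmetry, $\tilde w_t$ then has the law of $w_t$ conditionally on all earlier real and virtual disturbances. Hence $\tilde w_I$ has the law of $w_I$.

Average the plan's trajectory at $\tilde w_I$ over the signs. The average lies in $\mathcal C$, and its inputs are causal functions of $w_I$. Since $\theta_t$ is even in its last argument, the averaged disturbance at $t\in I$ is $2J\hat\theta_t\lambda_tw_t$.

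Evenness also gives $\hat\theta_t=\mathbb E[\theta_t(\tilde w_I)\mid w_I]$. This quantity is nonincreasing in $t$, is at most $\theta_{b-1}$, and has mean $\mathbb E\theta_t$. If $\hat\theta_e\ge1/2$, the averaged disturbance is therefore exactly $Jw_t$ throughout $I$. By Markov's inequality,
$$\mathbb P\{\hat\theta_e<\tfrac12\}\le\mathbb P\{\theta_{b-1}-\hat\theta_e>\tfrac14\}\le4(\theta_{b-1}-\mathbb E\theta_e).$$

Finally, average the $J$ resulting trajectories with equal weights. This defines a policy with inputs in $\mathcal U$. Outside an event of probability at most $4\Delta$, the averaged trajectory has disturbance exactly $\bar w$, so the policy succeeds. ∎

### B. Computing the underapproximation

> **Algorithm 1: Blockwise underapproximation**
>
> **Input:** an instance with finite support, a rational risk $\delta\in(0,1)$, and $J\le N$.
>
> 1. Partition the horizon into $J$ intervals as above.
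> 2. For each interval $I$, introduce variables for the values of a plan on $\mathcal W^I$.
> 3. Impose properties 1–3, and require total loss at most $\delta/4$.
> 4. Accept $x_0$ if this linear program is feasible.

**Theorem 1.** *For a finitely supported symmetric disturbance, the set $\mathcal A_J$ accepted by Algorithm 1 is a polytope satisfying*
$$\mathcal L_{2J}(1-\delta/16)\subseteq\mathcal A_J\subseteq\mathcal L_1(1-\delta).$$
*For fixed $\delta$, membership is decided deterministically in time $d^{O(\lceil N/J\rceil)}$.*

*Proof.* Propositions 1 and 2 give the inclusions. The constraints are jointly polyhedral in $x_0$ and the plans. Each interval has at most $|\mathcal W|^{\lceil N/J\rceil}$ scenarios, and separation for each scenario takes $O(N)$ oracle calls. The running time follows from [19]. ∎

For $J=N$, the time is polynomial even when $N$ is part of the input. In that case, the success event in Proposition 2 has the form $\{w_t\in\mathcal E_t\text{ for all }t\}$. The algorithm thus finds time-varying disturbance sets and certifies robust feasibility against them, without forming the sets of the Lagrangian recursion.

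**Corollary 1.** *Fix a rational $\delta\in(0,1)$, and let $\beta=1-\delta$ and $\alpha=1-\delta/64$. For any symmetric disturbance given by a sampler and any $\kappa\ge2$, a randomized algorithm achieves conservativeness $\kappa$ in time $d^{O(1+N/\kappa)}$.*

*Proof.* Take $J=\min\{N,\lfloor\kappa/2\rfloor\}$, so that $\lceil N/J\rceil\le1+4N/\kappa$. By Lemma 1(b), it suffices to treat $\kappa=2J$. A disturbance coordinate at or beyond some bound $2^{\mathrm{poly}(d)}$ always causes failure, so clipping at that bound changes none of the values used below.

Let $[\cdot]$ denote rounding toward zero on a grid of mesh $2^{-\mathrm{poly}(d)}$, and consider
$$x_{t+1}=[Ax_t+Bu_t]+\sigma[w_t],\qquad\sigma\in\{1,2J\}.$$
Choose the mesh so that, under equal inputs and disturbances, this system stays within $r/4$ of (1). For every disturbance law, its value $\tilde V$ then satisfies
$$V_\sigma^s\le\tilde V_\sigma^{s+r/4}\le V_\sigma^{s+r/2}.$$

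The dynamic programs for $\tilde V_{2J}^{r/4}$ and $\tilde V_1^{3r/4}$ involve $2^{\mathrm{poly}(d)}$ expectations of $[0,1]$-valued functions of $[w]$, one for each time and relevant grid point. Draw $\mathrm{poly}(d)$ samples, and form the empirical law of their rounded values and the negatives of those values. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every one of these expectations changes by at most $\delta/(64N)$.

Backward induction shows that each of the two values then changes by at most $\delta/64$. Writing $\hat V$ for the value of (1) under the empirical law, we obtain
$$\hat V_{2J}^{r/2}\ge V_{2J}-\delta/64,\qquad V_1^r\ge\hat V_1^{r/2}-\delta/64.$$
Run Algorithm 1 on the empirical law with risk $\delta/2$ and with $\mathcal K,\mathcal T$ enlarged by $r/2$. Oracles for the enlarged sets are available by [19]. Theorem 1 gives both requirements of Definition 1. ∎

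## IV. Unavoidable Conservativeness of Scalable Underapproximations

We now address Problem 2. The lower bound applies whenever the disturbance singles out a random coordinate that remains recognizable after division by $\kappa$.

**Definition 2.** Consider a family of symmetric random vectors $\xi\in\mathbb R^q$, indexed by $q$, with exchangeable coordinates. For rational $\kappa\ge1$ and $\rho\in(0,1]$, the family is *$(N,\kappa,\rho)$-selective* if the following holds. There are rationals $b_0\ge0$ and $b_1\ge1$, computable in time $O(q)$, such that, with $g(y)=(|y|-b_0)_+/b_1$, both conditions below hold with probability $1-\varepsilon_q$, where $\varepsilon_q\to0$.

- **(S1)** All $g(\xi_i)$ are at most $1$, and at most $q^{1/N}$ of them are positive.
- **(S2)** $\max_i g(\xi_i/\kappa)\ge\rho$.

### A. A system that verifies a sum

Choose integers $k\ge2$ and $m$, and primes $q$ and $Q$, such that
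$$2k\le\rho N,\qquad m\ge(2N)^{2k},\qquad m^6<q\le2m^6,\qquad m^{60}<Q\le2m^{60}. \tag{4}$$
In particular, $m\ge4096$. Put $R=\lfloor q^{1/N}\rfloor$, $\Lambda=mq^2$, and $H=\{0,\dots,m-1\}\subset\mathbb F_q$.

Let $P$ be a polynomial over $\mathbb F_q$ in $k$ variables, of degree at most $m^2$ in each. Our system will test whether its sum over $H^k$ is zero.

*Words.* A *letter* is a pair $(t,i)$ with $0\le t<N$ and $i\in\mathbb F_q$. A *word* is a sequence of letters with strictly increasing times. For a word $\nu=((t_1,i_1),\dots,(t_j,i_j))$ with $j\le k$, set
$$S_\nu=\sum_{h\in H^{k-j}}P(i_1,\dots,i_j,h).$$
Thus $S_\emptyset$ is the full sum. If $j<k$, leaving the next variable free gives a univariate polynomial $p_\nu$ of degree at most $m^2$, with
$$S_{\nu\cdot(t,i)}=p_\nu(i),\qquad S_\nu=\sum_{h\in H}p_\nu(h). \tag{5}$$
Here $\nu\cdot(t,i)$ appends a letter with a later time.

*Claims and inputs.* A *claim* is a pair $c=(\nu,y)$ with $1\le|\nu|\le k$ and $y\in\mathbb F_q$. Associate with it the polynomial $e_c$ over $\mathbb F_Q$ whose successive coefficients are $y,t_1+1,i_1,\dots,t_j+1,i_j$, using integer representatives. Distinct claims give distinct polynomials of degree at most $2k$.

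Let $\phi_c\in\{0,1\}^{\mathbb F_Q\times\mathbb F_Q}$ be the indicator of the graph of $e_c$. Inputs are real $Q\times Q$ arrays, and
$$\mathcal U=\{u\ge0:\text{ every row sum is at most }\Lambda\}.$$
If the last letter of $\nu$ has time $t$, define the *weight* of a claim by
$$W(\nu,y)=\frac1Q\sum_{\zeta\in\mathbb F_Q}u_t\big(\zeta,e_{(\nu,y)}(\zeta)\big).$$
For the empty word, set $W(\emptyset,y)=\mathbf 1\{y=0\}$.

*Dynamics.* The state has $N$ blocks, each with an input part in $\mathbb R^{Q^2}$ and a disturbance part in $\mathbb R^q$. The matrix $A$ shifts the blocks cyclically, and $B$ writes $u_t$ into the first block. The disturbance $w_t$ writes $\xi_t/\kappa$ into that block, where the $\xi_t$ are independent copies of $\xi$.

Starting from $x_0=0$, the final state records every $u_t$ and every $z_t=\sigma\xi_t/\kappa$. The dimension is $n=N(Q^2+q)\le m^{121}$. The safe set is the centered cube of radius $\max\{\Lambda,b_0+b_1\}$.

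*Target.* Put $s_{t,i}=(g(z_{t,i})-\rho/2)_+$. The set $\mathcal T$ is defined by
$$u_t\in\mathcal U,\qquad g(z_{t,i})\le1,\qquad\sum_i g(z_{t,i})\le R, \tag{6a}$$
$$\sum_{y\in\mathbb F_q}W(\nu,y)\le2, \tag{6b}$$
$$\frac1q\sum_{i\in\mathbb F_q}W\big(\nu\cdot(t,i),p(i)\big)-\frac1m\le W\Big(\nu,\sum_{h\in H}p(h)\Big), \tag{6c}$$
$$\sum_{(t,i)\in\omega}s_{t,i}-(k-1)\le\sum_{\nu\subseteq\omega,\ |\nu|=k}W(\nu,S_\nu). \tag{6d}$$
The constraints range over the following indices:

- (6a): all $t$ and $i$.
- (6b): all words $\nu$ with $1\le|\nu|\le k$.
- (6c): all words $\nu$ with $|\nu|<k$, all later times $t$, and all univariate polynomials $p$ over $\mathbb F_q$ of degree at most $m^2$.
- (6d): all words $\omega$, of any length.

Each constraint is convex and piecewise linear, and (6a) bounds the state. Hence $\mathcal T$ is a polytope. Only (6d) depends on $P$, and it does so through point evaluations $S_\nu=P(i_1,\dots,i_k)$. For large $m$, we have $m\le d\le m^{C}$ with an absolute constant $C$.

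Constraint (6d) forces weight onto a true claim of length $k$. Since $u_t$ is chosen before $\xi_t$ is seen, (6c) transfers that weight, in expectation, to shorter true claims. It eventually reaches the empty word, where only the value zero carries weight.

### B. Reach-avoid probability of the constructed system

**Proposition 3.** *If $S_\emptyset=0$, then $V_\kappa(0)\ge1-N\varepsilon_q$.*

*Proof.* Here $z_t=\xi_t$. Call a letter $(t,i)$ *lit* if $g(z_{t,i})>0$, and call a word lit if all its letters are lit. While (S1) has held at all earlier times, apply
$$u_t=\sum_\nu\ \sum_{i\in\mathbb F_q}\phi_{(\nu\cdot(t,i),\,p_\nu(i))},$$
where $\nu$ ranges over lit words of length less than $k$ with all times before $t$. Otherwise apply zero.

The sum has at most $q(NR+1)^{k-1}\le q(2N)^kR^k\le\Lambda$ terms, so $u_t\in\mathcal U$.

Suppose (S1) holds at all times. Then the state remains in $\mathcal K$, and (6a) holds. Graphs of distinct claims share at most $2k$ points, and $2k\Lambda/Q\le1/q$. Consequently,
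$$0\le W(\nu\cdot(t,i),y)-\mathbf 1\{\nu\text{ is lit and }y=p_\nu(i)\}\le1/q. \tag{7}$$
This proves (6b). It also gives $W(\nu,S_\nu)\ge1$ for every lit word of length at most $k$. For the empty word, the same conclusion uses $S_\emptyset=0$.

Consider (6c). If $\nu$ is lit and $p=p_\nu$, its left side is at most $1$, and its right side is at least $1$ by (5). In every other case, the indicator in (7) with $y=p(i)$ is nonzero for at most $m^2$ values of $i$. The left side is then at most $(m^2+1)/q-1/m\le0$.

For (6d), suppose $\omega$ has $j$ lit letters. The left side is at most $j-k+1$, and the right side is at least $\binom jk\ge j-k+1$. Thus $x_N\in\mathcal T$. ∎

**Proposition 4.** *If $S_\emptyset\ne0$ and $r\le1/m$, then $V_1^r(0)\le2/\sqrt m+N\varepsilon_q$.*

*Proof.* Here $z_t=\xi_t/\kappa$. Fix a policy, and let $\Omega$ be the event that $x_N$ is within $r$ of $\mathcal T$. Each weight and each $s_{t,i}$ is $1$-Lipschitz in the maximum norm. On $\Omega$, therefore, (6c) holds with $3/m$ in place of $1/m$, and (6d) holds up to an error of $\big(N+\binom Nk\big)/m\le1/2$.

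Let $I_t$ maximize $|\xi_{t,i}|$ over $i$, with ties broken uniformly and independently. By exchangeability, $I_t$ is uniform on $\mathbb F_q$. It is independent of the history $\mathcal F_t$ generated by $(\xi_s,I_s)_{s<t}$, and $u_t$ is $\mathcal F_t$-measurable.

Fix times $\tau=(t_1<\dots<t_k)$. Put
$$\nu_j=((t_1,I_{t_1}),\dots,(t_j,I_{t_j})),\qquad X_j^\tau=W(\nu_j,S_{\nu_j})\ge0.$$
Then $X_0^\tau=0$, since $S_\emptyset\neq0$. For $j<k$, the variable $X_j^\tau$ is $\mathcal F_{t_{j+1}}$-measurable, and
$$\mathbb E[X_{j+1}^\tau\mid\mathcal F_{t_{j+1}}]=\frac1q\sum_iW\big(\nu_j\cdot(t_{j+1},i),p_{\nu_j}(i)\big).$$

Let $G_j\in\mathcal F_{t_{j+1}}$ be the event that this quantity is at most $X_j^\tau+3/m$. By (5) and the relaxed form of (6c), we have $\Omega\subseteq G_j$. Conditioning on $\mathcal F_{t_{j+1}}$ gives
$$\mathbb E[X_{j+1}^\tau\mathbf 1_{G_0\cap\dots\cap G_j}]\le\mathbb E[X_j^\tau\mathbf 1_{G_0\cap\dots\cap G_{j-1}}]+3/m.$$
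By induction,
$$\mathbb E[X_k^\tau\mathbf 1_\Omega]\le3k/m. \tag{8}$$

If (S2) holds at all times, then $\sum_ts_{t,I_t}\ge\rho N/2\ge k$. On $\Omega$, the relaxed form of (6d) for $\omega=((t,I_t))_{t<N}$ then gives $\sum_\tau X_k^\tau\ge1/2$. Together with (8) and (4), this yields
$$\mathbb P(\Omega)\le N\varepsilon_q+\binom Nk\frac{6k}m\le N\varepsilon_q+\frac{6N^k}m\le N\varepsilon_q+\frac2{\sqrt m}.\qquad∎$$

### C. Separation for the target set

We next show that the difficulty does not come from accessing $\mathcal T$. We use Sudan's list-decoding algorithm [17] in the following form. Given a prime field $\mathbb F$, integers $1\le D\le M$, and at most $M$ points of $\mathbb F^2$, one can list all polynomials of degree at most $D$ whose graphs contain more than $2\sqrt{DM}$ of the points. This takes deterministic time polynomial in $M$ and $|\mathbb F|$.

**Proposition 5.** *The set $\mathcal T$ has an exact separation routine that evaluates $P$ at most $mq$ times per call. Its remaining running time is at most $(3/\rho)^N$ times a polynomial, of absolute degree, in $m$ and the query length.*

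*Proof.* We test the four constraint families in order. A violated piecewise linear constraint supplies a violated linear piece. Constraint (6a) is checked directly, so assume it holds.

*Testing (6b).* Call a claim *heavy* if its weight is at least $1/q$. Each $u_t$ has at most $2q\Lambda Q$ entries of size at least $1/(2q)$, and no entry exceeds $\Lambda$. The graph of a heavy claim must therefore contain at least $Q/(2q\Lambda)$ of these entries.

By (4), $Q>64kq^3\Lambda^3$. List decoding with $D=2k$ and $M=2q\Lambda Q$ thus finds every heavy claim in polynomial time. A violation of (6b) involves a heavy claim, so all such violations can be found. Assume from now on that (6b) holds.

*Testing (6c).* A violation requires the average on the left to exceed $1/m$. Since weights are at most $2$, more than $q/(4m)$ of its terms are at least $1/(2m)$. These terms are heavy claims, so only polynomially many pairs $(\nu,t)$ need examination.

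For each pair, (6b) permits at most $4mq$ points $(i,y)$ with $W(\nu\cdot(t,i),y)\ge1/(2m)$. Since $q\ge256m^5$, list decoding with $D=m^2$ and $M=4mq$ finds every candidate $p$. Each candidate is checked exactly.

*Testing (6d).* Deleting a letter with $s_{t,i}=0$ leaves the left side unchanged and cannot increase the right side. It therefore suffices to use letters with $s_{t,i}>0$. By (6a), there are at most $2R/\rho$ of them at each time.

These letters form at most $(1+2R/\rho)^N\le(3/\rho)^Nq$ words. Their subwords of length $k$ require at most $(2NR/\rho)^k\le N^{2k}q\le mq$ evaluations of $P$. ∎

### D. The lower bound

**Lemma 2** (cf. [18]). *Any randomized algorithm that distinguishes $S_\emptyset=0$ from $S_\emptyset=1$ with success probability $2/3$ needs at least $m^k$ evaluations of $P$ in the worst case.*

*Proof.* Let $X$ be a set of fewer than $m^k$ points. By dimension counting, some nonzero polynomial $f$, of degree less than $m$ in each variable, vanishes on $X$. There is a point $h\in H^k$ with $f(h)\neq0$. Multiply $f/f(h)$ by the Lagrange polynomial that indicates $h$ on $H^k$. The product $P_X$ vanishes on $X$, has sum $1$, and has degree at most $2m-2\le m^2$ in each variable.

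Draw $P$ uniformly from the admissible polynomials, conditioned on one of the two sums. Consider any transcript of a deterministic algorithm that queries the set $X$. Addition of $P_X$ is a bijection between the consistent polynomials with sum $0$ and those with sum $1$. The transcript is therefore equally likely in the two cases. Averaging over the algorithm's randomness completes the proof. ∎

The exponential time hypothesis (ETH) implies that, for some $c_0>0$, 3-colorability of graphs with $n_G$ vertices cannot be decided in time $O(2^{c_0n_G})$ [20]. For randomized algorithms we assume the randomized version of ETH.

**Theorem 2.** *Fix $N,\kappa,\rho$, an $(N,\kappa,\rho)$-selective family, and any $\alpha,\beta$ allowed by Definition 1. Suppose an algorithm has conservativeness $\kappa$ on instances of horizon $N$ whose disturbance is a linear image of a member of the family. Let $a\ge1$.*

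(a) *If it makes $O(d^a)$ oracle calls, then $a\ge c\rho N$ for an absolute constant $c>0$. This holds even with randomization, unlimited computation, and full knowledge of the disturbance law.*

(b) *If it runs in time $O(d^a)$ in the program model and ETH holds, then $a\ge c'\rho N$, where $c'>0$ depends only on $c_0$.*

*Proof.* Set $k=\lfloor\rho N/2\rfloor$. If $k<2$, both conclusions hold for constants at most $1/4$. Otherwise, let $m$ grow. For large $m$, Propositions 3 and 4 show that the algorithm decides whether $S_\emptyset=0$.

(a) By Proposition 5 and Lemma 2, the number of oracle calls is at least
$$m^k/(mq)\ge m^{k-8}. \tag{9}$$
Since $d\le m^C$, we obtain $k\le Ca+8$. Hence $\rho N\le2(C+9)a$.

(b) We use the standard grouping reduction [21]. Split the vertices of a graph into $k$ equal groups, adding isolated vertices if necessary. Let $m=3^{\lceil n_G/k\rceil}$, and identify $H$ with the colorings of one group.

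For groups $j<j'$, interpolate the indicator that their combined coloring is proper. This gives a bivariate polynomial $P_{jj'}$ of degree less than $m$ in each variable. Put
$$P(i_1,\dots,i_k)=\prod_{j<j'}P_{jj'}(i_j,i_{j'}).$$
Its individual degrees are at most $m^2$, and it can be evaluated in time $m^{O(1)}$. The sum $S_\emptyset$ is the number of proper colorings modulo $q$.

That number is at most $m^k$. It is therefore zero exactly when it vanishes modulo each of $k$ distinct primes in $(m^6,2m^6]$, and such primes exist for large $m$.

By Proposition 5, the corresponding $k$ instances and their polynomial-time separation programs can be built in time $O(m^{C'})$, with $C'$ absolute. Running the algorithm on them, with repetition if it is randomized, decides 3-colorability in time $O(m^{C''a})=O(3^{C''an_G/k})$, with $C''$ absolute. ETH gives $a\ge c_0k/(C''\log_23)$, and $k\ge\rho N/4$. ∎

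## V. Examples

We verify Definition 2 for three families. Below, $\ell=\sqrt{2\ln q}$. We use the standard fact that, for $q$ independent standard normal variables $Z_i$, both $\max_iZ_i-\ell$ and $\max_i|Z_i|-\ell$ tend to zero in probability. Irrational thresholds are replaced by rationals with relative error $o(1)$.

### A. Impulsive disturbances

Let $\xi$ be uniform on the $2q$ signed coordinate vectors, so that one random component receives a kick at each step. Take $b_0=0$ and $b_1=1$. For every $N$ and $\kappa$, the family is $(N,\kappa,1/\kappa)$-selective, with $\varepsilon_q=0$.

**Corollary 2.** *For impulsive disturbances, an algorithm with conservativeness $\kappa$ and cost $O(d^a)$, $a\ge1$, at a fixed horizon $N$ must have $\kappa=\Omega(N/a)$. Cost is understood in either sense of Theorem 2.*

*For algorithms that make $O(d^a)$ oracle calls at all horizons, the same bound holds along instances with $N\to\infty$ and $n\le N^{O(a)}$. On these instances, conservativeness is at least $n^{\Omega(1/a)}$.*

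*Proof.* The first statement is Theorem 2. For the second, fix $k=\lceil Ca\rceil+9$, and set $\kappa=N/(2k)$ and $m=(2N)^{2k}$. Conditions (4) hold. Since $\varepsilon_q=0$, the derivation of (9) remains valid as $N$ grows. It requires more than $O(d^a)$ calls. ∎

Theorem 1 and Corollary 2 solve Problem 2 up to a constant factor. For fixed $N$ and $\kappa\ge2$, and for $1-\alpha\le(1-\beta)/16$, the worst-case cost over finitely supported symmetric disturbances is
$$d^{\Theta(1+N/\kappa)}.$$

In this example Proposition 3 gives success probability one. Hence $0\in\mathcal D_N(\kappa\mathcal W)$ whenever $S_\emptyset=0$. The lower bound therefore applies even to algorithms that need only accept the states of that robust reach-avoid set.

### B. Signed lognormal disturbances

Let $\xi_i=\pm e^{Z_i}$, with independent uniform signs. These coordinates are independent, have a continuous density, and have finite moments of every order.

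Take $b_0=e^\ell/(2\kappa)$ and $b_1=2e^\ell$. In probability,
$$\max_ig(\xi_i)\to\frac12-\frac1{4\kappa},\qquad\max_ig(\xi_i/\kappa)\to\frac1{4\kappa}.$$
For large $q$, the expected number of coordinates with $g(\xi_i)>0$ is at most
$$q\,e^{-(\ell-\ln3\kappa)^2/2}\le(3\kappa)^\ell=q^{o(1)}.$$
By Markov's inequality, the family is $(N,\kappa,1/(5\kappa))$-selective. Theorem 2 and Corollary 1 now give the following.

**Corollary 3.** *Fix $N$ and a rational $\kappa\ge2$, and take $\alpha,\beta$ as in Corollary 1. For linear images of signed lognormal vectors, the worst-case cost of conservativeness $\kappa$ is $d^{\Theta(1+N/\kappa)}$. In the program model, the lower bound assumes randomized ETH.*

### C. Gaussian disturbances

Let $\xi$ be standard Gaussian. Put $\gamma=1/(4N)$, $b_0=(1-\gamma)\ell$, and $b_1=2\gamma\ell$, which exceeds $1$ for large $q$.

Then $\max_ig(\xi_i)\to1/2$ in probability. For large $q$, the expected number of positive values is at most $q^{1-(1-\gamma)^2+o(1)}\le q^{1/(2N)}$. Markov's inequality gives (S1).

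If $\kappa\le1+\gamma/2$, then, in probability,
$$\max_ig(\xi_i/\kappa)\to\frac{1/\kappa-1+\gamma}{2\gamma}>\frac14.$$
The family is therefore $(N,\kappa,1/4)$-selective, and Theorem 2 addresses Problem 2a.

**Corollary 4.** *For Gaussian disturbances, possibly with singular covariance, conservativeness $1+1/(8N)$ at a fixed horizon $N$ requires cost $d^{\Omega(N)}$, in either sense of Theorem 2. Taking $N=\lfloor1/(8\varepsilon)\rfloor$ shows that achieving conservativeness $1+\varepsilon$ at all horizons requires cost $d^{\Omega(1/\varepsilon)}$, for $0<\varepsilon\le1/8$.*

In particular, these models admit no Gaussian approximation scheme with running time $f(N,\varepsilon)\,d^{O(1)}$ for any function $f$, assuming ETH in the program model.

## VI. Conclusion

For linear systems with symmetric disturbances and oracle-given polytopes, conservativeness $\kappa\ge2$ at a fixed horizon $N$ costs $d^{\Theta(1+N/\kappa)}$ in the worst case. This allows a constant factor in the failure probability and, for sampled disturbances, an exponentially small tolerance. Robust certificates with suitably chosen time-varying disturbance sets attain conservativeness $2N$ in polynomial time, and no polynomial-time method in this model improves on that order.

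The lower bounds have limitations. They are asymptotic, with large unoptimized constants. The hard targets have efficient separation routines but are described by exponentially many inequalities, and the disturbance acts on a subspace of the state. Two questions remain unresolved here: whether the same trade-off holds for polytopes listed facet by facet, and whether a large constant factor of conservativeness makes the Gaussian problem solvable in polynomial time.
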